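\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\innerp}[1]{\langle #1 \rangle}
\newcommand{\prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\op}{\mathrm{op}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{thm}{Theorem}

\title{Gaussian Concentration for Sub-Gaussian Vectors\\ via Poisson Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every Lipschitz function of a sub-Gaussian vector obeys the Gaussian concentration inequality, with the Gaussian constant, once its mean is replaced by the largest mean attainable with the same variance proxy. The result is dimension-free and assumes neither independence nor convexity. The proof averages the moment generating function over a compound Poisson vector, and it also extends Talagrand's transport inequality from the Gaussian measure to the sub-Gaussian class. For the operator norm of matrices and tensors, we determine the worst-case mean and the worst-case tail. For $n\times n$ matrices the worst-case mean is asymptotic to $2.216\ldots\sqrt n$, whereas the Gaussian value is $2\sqrt n$.
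\end{abstract}

\section{Concentration above the Worst-Case Mean}

A Lipschitz function of a Gaussian vector exceeds its mean by an amount that does not grow with the dimension. Precisely, if $G\sim\mathcal N(0,I_n)$ and $f$ is $L$-Lipschitz for the Euclidean norm $\|\cdot\|$, then \cite{borell,cis}
\begin{equation}\label{eq:gauss}
\prob{f(G)\le \E f(G)+L\sqrt{2\log(1/\delta)}}\ge 1-\delta,\qquad \forall\delta\in(0,1).
\end{equation}
We study what remains of \eqref{eq:gauss} when we only know a Gaussian bound on the moment generating function (MGF).

\begin{definition}
A random vector $X\in\R^n$ is sub-Gaussian with variance proxy $\sigma^2$ if
\begin{equation}\label{eq:subG}
\E e^{\innerp{\lambda,X}}\le e^{\sigma^2\|\lambda\|^2/2},\qquad\forall\lambda\in\R^n .
\end{equation}
We write $\mG_n$ for the class of such vectors, or of their laws, with $\sigma=1$.
\end{definition}

We take $\sigma=1$ throughout, since the general case follows by scaling. Expanding \eqref{eq:subG} at $\lambda=0$ shows that every $X\in\mG_n$ has $\E X=0$ and $\E\|X\|^2\le n$.

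The two obvious extensions of \eqref{eq:gauss} to $\mG_n$ are false. Let $S$ be uniform on $\{-1,1\}^n$. The product of $S$ and an independent fair $\{0,1\}$-valued coin has norm $0$ or $\sqrt n$, so we cannot center at $\E f(X)$. Nor can we center at $\E f(G)$, because the $\ell_1$ norm has $L=\sqrt n$, while $\|S\|_1=n$ and $\E\|G\|_1=\sqrt{2/\pi}\,n$.

The standard substitute is Talagrand's comparison theorem \cite{talagrand87}, \cite[Chapter 8]{vershynin}. In the strengthened form of van Handel \cite[Theorem 1.1]{vanhandel}, which builds on work of J.~Liu \cite{jliu} (see also \cite{songtalagrand}), it provides a universal constant $c$ such that
\begin{equation}\label{eq:comparison}
\E f(X)\le \E f(cG)\qquad\text{for all convex $f$ and all } X\in\mG_n .
\end{equation}
If $f$ is convex and $L$-Lipschitz, applying \eqref{eq:comparison} to $e^{sf}$ gives
\begin{equation}\label{eq:old}
\prob{f(X)\le \E f(cG)+cL\sqrt{2\log(1/\delta)}}\ge1-\delta .
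\end{equation}
This route loses the factor $c$ in both terms. A random sign with $f(x)=|x|$ shows that $c\ge\sqrt{\pi/2}$; see \cite{davispower,zhang} for the sharp one-dimensional constants.

For the Euclidean norm, however, there is no loss in the deviation term:
\begin{equation}\label{eq:euclid}
\prob{\|X\|\le\sqrt n+\sqrt{2\log(1/\delta)}}\ge1-\delta,\qquad\forall X\in\mG_n .
\end{equation}
This follows from the inequality of Hsu, Kakade and Zhang \cite{hkz}, and also appears in \cite[Remark 6]{zhivotovskiy}. Liu, Power and Chen \cite[Theorem 3]{lpc} derive it by averaging the MGF over a sphere. These proofs rely on the quadratic structure of the norm, and the operator norm bound in \cite[Theorem 4]{lpc} no longer has the additive form \eqref{eq:euclid}.

Is that form special to the Euclidean norm? The center $\sqrt n$ in \eqref{eq:euclid} is the largest value of $\E\|Y\|$ over $Y\in\mG_n$, attained at $Y=S$. This suggests centering a general function at its \emph{worst-case mean}
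\[
M(f)=\sup_{Y\in\mG_n}\E f(Y).
\]
With this center, the Gaussian inequality holds unchanged.

\begin{thm}\label{thm:main}
Let $X\in\mG_n$ and let $f:\R^n\to\R$ be $L$-Lipschitz. Then
\begin{equation}\label{eq:mainmgf}
\E e^{sf(X)}\le \exp\left(sM(f)+\frac{s^2L^2}{2}\right),\qquad\forall s\ge0,
\end{equation}
and for any $\delta\in(0,1)$,
\begin{equation}\label{eq:maintail}
\prob{f(X)\le M(f)+L\sqrt{2\log(1/\delta)}}\ge1-\delta .
\end{equation}
\end{thm}

Both terms are optimal. For every $f$, letting $s\to0$ shows that no number below $M(f)$ can replace it in \eqref{eq:mainmgf} for all $X\in\mG_n$. If $f$ is any norm and $L$ is its least Lipschitz constant, then $f(x)\ge L\innerp{\ell,x}$ for some unit vector $\ell$. Taking $X=G$ and $\delta\to0$ then shows that the coefficient $L$ in \eqref{eq:maintail} cannot be lowered, whichever center is used.

\section{Proof based on a Poisson Averaged Moment Generating Function}

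Write $e_\lambda(x)=\exp(\innerp{\lambda,x}-\|\lambda\|^2/2)$, so that $X\in\mG_n$ means $\E e_\lambda(X)\le1$ for all $\lambda$. This bound survives averaging over $\lambda$, which is the basis of the method of mixtures \cite{robbins}. The average is Gaussian in \cite{hkz}. It is uniform on a sphere for the averaged moment generating function (AMGF) of \cite{altschuler,lpc}. For a general $f$, no symmetry tells us which average to take.

We obtain the average in two steps. Convex duality turns the bound $\E f\le M(f)$ into a pointwise bound on $f$ by a positive combination of the functions $e_\lambda$, plus a constant. A tail estimate requires such a bound on the exponential of $f$, and to get it we use the coefficients of the combination as Poisson intensities.

\begin{definition}[Poisson AMGF]
Let $\pi=\sum_{j=1}^k w_j\delta_{\lambda_j}$, with $k\ge0$, $w_j>0$ and $\lambda_j\in\R^n$. Let $N_j\sim\mathrm{Poisson}(w_j)$ be independent, and set $\xi=\sum_jN_j\lambda_j$. Define
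\[
\Phi_\pi(x)=\E_\xi\, e_\xi(x),\qquad h_\pi(x)=\sum_{j=1}^k w_j\big(e_{\lambda_j}(x)-1\big).
\]
The Poisson AMGF of a random vector $X$ is $\E_X\Phi_\pi(X)$.
\end{definition}

The main step of the proof is a lower bound on $\Phi_\pi$ in terms of the infimum convolution
\[
Qf(x)=\inf_{y\in\R^n}\Big\{f(y)+\tfrac12\|x-y\|^2\Big\}.
\]
As in PAC-Bayesian arguments \cite{catoni,zhivotovskiy}, we change measure and apply Jensen's inequality. The Poisson law is useful here because its variance equals its mean, which produces an exact cancellation.

\begin{lemma}\label{lem:poisson}
For any $\pi$ as above and any $x\in\R^n$,
\begin{equation}\label{eq:poisson}
\Phi_\pi(x)\ge e^{Qh_\pi(x)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $h_\pi$ is smooth and bounded below, the infimum defining $Qh_\pi(x)$ is attained at some $y$. Put $v_j=w_je_{\lambda_j}(y)$. The first-order condition at $y$ is
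\begin{equation}\label{eq:foc}
x-y=\nabla h_\pi(y)=\sum_jv_j\lambda_j .
\end{equation}
Let $\widetilde\E$ denote expectation when the $N_j$ are independent with laws $\mathrm{Poisson}(v_j)$. The density of the original law of $(N_j)$ with respect to this one is
\[
\prod_je^{v_j-w_j}\Big(\frac{w_j}{v_j}\Big)^{N_j}
=\exp\Big(h_\pi(y)-\innerp{\xi,y}+\frac12\sum_jN_j\|\lambda_j\|^2\Big).
\]
Multiplying by $e_\xi(x)$, we obtain
\begin{equation}\label{eq:change}
\Phi_\pi(x)=e^{h_\pi(y)}\,\widetilde\E\exp\Big(\innerp{\xi,x-y}-\frac12\|\xi\|^2+\frac12\sum_jN_j\|\lambda_j\|^2\Big).
\end{equation}
Under $\widetilde\E$, each $N_j$ has mean $v_j$ and variance $v_j$. Hence, by \eqref{eq:foc} and independence,
\[
\widetilde\E\,\xi=x-y,\qquad
\widetilde\E\|\xi\|^2=\|x-y\|^2+\sum_jv_j\|\lambda_j\|^2,\qquad
\widetilde\E\sum_jN_j\|\lambda_j\|^2=\sum_jv_j\|\lambda_j\|^2 .
\]
The exponent inside the expectation in \eqref{eq:change} therefore has mean $\frac12\|x-y\|^2$. Jensen's inequality gives
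\[
\log\Phi_\pi(x)\ge h_\pi(y)+\tfrac12\|x-y\|^2=Qh_\pi(x).\qedhere
\]
\end{proof}

Call $f:\R^n\to\R$ \emph{admissible} if it is continuous and $|f(x)|\le C(1+\|x\|^2)$ for some $C$. In that case $M(f)$ is finite. The next lemma is an instance of the classical duality for moment problems \cite{kemperman}; related descriptions of e-variables for sub-Gaussian hypotheses appear in \cite{lrr}. We include a proof.

\begin{lemma}\label{lem:dual}
For any admissible $f$ and any $\eta>0$, there is a finitely supported $\pi$ such that
\begin{equation}\label{eq:dual}
f(y)\le M(f)+\eta+h_\pi(y),\qquad\forall y\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
Enumerate $\mathbb Q^n\setminus\{0\}$ as $\lambda_1,\lambda_2,\dots$, starting with the standard basis vectors and their negatives. For $k\ge2n$, let
\[
M_k=\sup\big\{\E f(Y):\ Y\text{ takes finitely many values},\ \E e_{\lambda_j}(Y)\le1\text{ for all }j\le k\big\}.
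\]
The vector $Y=0$ is feasible. Each coordinate of a feasible $Y$ satisfies $\E\cosh Y_i\le\sqrt e$, so $\E\|Y\|^4$ is bounded by a constant depending only on $n$. Thus the $M_k$ are finite, and they are nonincreasing in $k$.

Choose feasible vectors $Y^{(k)}$ with $\E f(Y^{(k)})\ge M_k-1/k$. By the fourth moment bound, a subsequence converges in law to some $Y$, and $\E f(Y^{(k)})\to\E f(Y)$ along it. Fatou's lemma gives $\E e_\lambda(Y)\le1$ for rational $\lambda$, and a second application extends this to all $\lambda$. So $Y\in\mG_n$ and $\lim_kM_k\le M(f)$. Fix $k$ with $M_k\le M(f)+\eta$.

By the definition of $M_k$, the convex hull of the points
\[
\big(f(y)-M_k,\ 1-e_{\lambda_1}(y),\dots,1-e_{\lambda_k}(y)\big),\qquad y\in\R^n,
\]
does not meet the open positive orthant of $\R^{k+1}$. A separating hyperplane provides $w_0,\dots,w_k\ge0$, not all zero, such that
\[
w_0\big(f(y)-M_k\big)+\sum_{j=1}^kw_j\big(1-e_{\lambda_j}(y)\big)\le0,\qquad\forall y\in\R^n .
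\]
Since $e_{\lambda_j}(0)<1$ for every $j$, taking $y=0$ shows that $w_0>0$. Dividing by $w_0$ and discarding the zero weights yields \eqref{eq:dual}.
\end{proof}

Together, the two lemmas give an infimum convolution inequality. We allow a prefactor in the MGF bound for later use.

\begin{thm}\label{thm:infconv}
Suppose that $\E e^{\innerp{\lambda,X}}\le Ke^{\|\lambda\|^2/2}$ for all $\lambda\in\R^n$. Then for any admissible $f$,
\begin{equation}\label{eq:infconv}
\E e^{Qf(X)}\le Ke^{M(f)} .
\end{equation}
\end{thm}

\begin{proof}
The function $Qf$ is upper semicontinuous, hence measurable. Fix $\eta>0$ and take $\pi$ from Lemma \ref{lem:dual}. The operator $Q$ is monotone and commutes with adding constants, so Lemma \ref{lem:poisson} gives
\[
Qf\le M(f)+\eta+Qh_\pi\le M(f)+\eta+\log\Phi_\pi .
\]
By Tonelli's theorem, $\E_X\Phi_\pi(X)=\E_\xi\E_X\,e_\xi(X)\le K$. Thus $\E e^{Qf(X)}\le Ke^{M(f)+\eta}$, and we let $\eta\to0$.
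\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $L>0$. For $s\ge0$ we have $M(sf)=sM(f)$ and
\[
Q(sf)(x)\ge sf(x)+\inf_{r\ge0}\Big\{\frac{r^2}2-sLr\Big\}=sf(x)-\frac{s^2L^2}{2}.
\]
Hence \eqref{eq:mainmgf} follows from Theorem \ref{thm:infconv} with $K=1$. Markov's inequality with $s=t/L$ gives $\prob{f(X)>M(f)+Lt}\le e^{-t^2/2}$, which is \eqref{eq:maintail}.
\end{proof}

To apply Theorem \ref{thm:main}, it is enough to bound an expectation over $\mG_n$. The bound $\E\|Y\|\le\sqrt n$ recovers \eqref{eq:euclid}. The bound \eqref{eq:comparison} removes the constant from the deviation term of \eqref{eq:old}. In particular, for any nonempty bounded $T\subset\R^n$ and any $X\in\mG_n$, with probability at least $1-\delta$,
\[
\sup_{t\in T}\innerp{t,X}\le c\,\E\sup_{t\in T}\innerp{t,G}+\sup_{t\in T}\|t\|\sqrt{2\log(1/\delta)} .
\]
For a nonconvex example, let $g:\R\to\R$ be any $1$-Lipschitz function. Coordinates of vectors in $\mG_n$ belong to $\mG_1$. So, however the coordinates of $X\in\mG_n$ depend on one another,
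\[
\prob{\frac1n\sum_{i=1}^ng(X_i)>\sup_{Y\in\mG_1}\E g(Y)+t}\le e^{-nt^2/2},\qquad\forall t\ge0 .
\]

Infimum convolution inequalities go back to Maurey \cite{maurey}. The Gaussian counterpart of \eqref{eq:infconv} is $\E e^{Qf(G)}\le e^{\E f(G)}$, which Bobkov and G\"otze \cite{bobkovgotze} identified as the dual of Talagrand's transport inequality \cite{talagrand96}. Their duality, combined with a minimax argument, gives a transport inequality for the class $\mG_n$.

\begin{thm}\label{thm:transport}
Let $D\ge0$, and let $Z\in\R^n$ be a random vector satisfying one of the following conditions:
\begin{enumerate}
\item[(a)] $\E e^{\innerp{\lambda,Z}}\le e^{D+\|\lambda\|^2/2}$ for all $\lambda\in\R^n$;
\item[(b)] the law of $Z$ has relative entropy at most $D$ with respect to some law in $\mG_n$.
\end{enumerate}
Then $Z$ can be coupled with some $Y\in\mG_n$ so that $\E\|Z-Y\|^2\le2D$.
\end{thm}

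\begin{proof}
Let $\nu$ be the law of $Z$, and let $C_b$ be the space of bounded continuous functions on $\R^n$. We have
\begin{equation}\label{eq:Qmean}
\int Qf\,d\nu\le M(f)+D,\qquad\forall f\in C_b .
\end{equation}
Under (a), this follows from Jensen's inequality and Theorem \ref{thm:infconv} with $K=e^D$. Under (b), it follows from the entropy inequality $\int g\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^g\,d\mu$ and Theorem \ref{thm:infconv} with $K=1$.

Kantorovich duality \cite[Theorem 5.10]{villani} expresses the quadratic Wasserstein distance as
\[
\tfrac12W_2^2(\nu,\mu)=\sup_{f\in C_b}H(\mu,f),\qquad H(\mu,f)=\int Qf\,d\nu-\int f\,d\mu .
\]
The set of laws $\mG_n$ is convex and tight, and it is weakly closed by Fatou's lemma. It is therefore weakly compact. The function $H$ is affine and weakly continuous in $\mu$. In $f$, it is concave and continuous for the uniform norm. Under these conditions Sion's minimax theorem \cite{sion} lets us exchange the minimum and the supremum, so \eqref{eq:Qmean} gives
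\[
\min_{\mu\in\mG_n}\tfrac12W_2^2(\nu,\mu)=\sup_{f\in C_b}\Big\{\int Qf\,d\nu-M(f)\Big\}\le D .
\]
An optimal coupling of $\nu$ with a minimizer $\mu$ has the required property.
\end{proof}

The constant $2$ is sharp. Indeed, $Y$ is centered, and $D=\|a\|^2/2$ is allowed both for $Z=a$ in (a) and for $Z=G+a$ in (b). Theorem \ref{thm:transport} also shows that a bound on medians can serve as the input to Theorem \ref{thm:main}. The conditioning argument is Marton's \cite{marton}.

\begin{corollary}
Let $f$ be $1$-Lipschitz, and suppose that $\prob{f(Y)\le r}\ge\frac12$ for every $Y\in\mG_n$. Then $M(f)\le r+\sqrt\pi$.
\end{corollary}

\begin{proof}
Let $X\in\mG_n$ and $t>0$, and suppose that $\delta=\prob{f(X)>r+t}$ is positive. The vector $Z$ obtained by conditioning $X$ on this event satisfies (a) with $D=\log(1/\delta)$. Take $Y$ from Theorem \ref{thm:transport}. On the event $f(Y)\le r$ we have $\|Z-Y\|\ge t$, so $t^2/2\le2\log(1/\delta)$. Thus $\delta\le e^{-t^2/4}$, and integration over $t>0$ gives $\E f(X)\le r+\sqrt\pi$.
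\end{proof}

\section{Application to Sub-Gaussian Random Matrices and Tensors}

We now compute the worst-case mean of the operator norm. For $A\in\R^{n_1\times\dots\times n_d}$, write $\|A\|_F$ for the Euclidean norm of its entries, and let
\[
\|A\|_\op=\max_{u_l\in\mS^{n_l-1}}\innerp{A,u_1\otimes\dots\otimes u_d},
\]
where $\mS^{n-1}$ is the unit sphere of $\R^n$. Call a random $A$ a \emph{sub-Gaussian tensor} if
\begin{equation}\label{eq:tensor}
\E e^{\lambda\innerp{A,u_1\otimes\dots\otimes u_d}}\le e^{\lambda^2/2},\qquad\forall\lambda\in\R,\ \forall u_l\in\mS^{n_l-1}.
\end{equation}
For $d=2$ this is the definition used in \cite{lpc}. It tests only rank-one directions, so it is weaker than $A\in\mG_N$, where $N=n_1\cdots n_d$. The spherical AMGF allows us to pass from one condition to the other.

From now on, let $u_l$ be independent and uniform on $\mS^{n_l-1}$. Set $U=u_1\otimes\dots\otimes u_d$, let $\tau$ be its $(1,\dots,1)$ entry, and define
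\[
\phi(z)=\E e^{z\tau},\qquad R=\max\big\{r\ge0:\ \phi(r\lambda)\le e^{\lambda^2/2}\text{ for all }\lambda\in\R\big\}.
\]
The function $\phi$ is even, convex and strictly increasing on $[0,\infty)$, with $\phi(0)=1$.

\begin{lemma}\label{lem:sandwich}
For any fixed $B\in\R^{n_1\times\dots\times n_d}$,
\begin{equation}\label{eq:sandwich}
\phi(\|B\|_\op)\le\E e^{\innerp{B,U}}\le\phi(\|B\|_F).
\end{equation}
\end{lemma}

The lower bound refines \cite[Lemma 3.1]{lpc}. Its version for moments is due to Dartois and McKenna \cite[Theorem 2.1]{dartois}.

\begin{proof}
By rotation invariance, we may assume $B_{1,\dots,1}=\|B\|_\op$. Given the first coordinates of all the $u_l$, the conditional mean of $U$ has the entry $\tau$ in position $(1,\dots,1)$ and zeros elsewhere. The conditional Jensen inequality gives the lower bound.

Odd moments of $\innerp{B,U}$ vanish, so for the upper bound it suffices to prove
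\[
\E\innerp{B,U}^{2j}\le\|B\|_F^{2j}\,\E\tau^{2j},\qquad\forall j\ge1 .
\]
We use induction on $d$. For $d=1$ equality holds. For $d\ge2$, let $B_i$ be the slices of $B$ along the first index, let $U'=u_2\otimes\dots\otimes u_d$, and let $\theta$ be the first coordinate of $u_1$. Rotation invariance of $u_1$ and Minkowski's inequality give
\[
\E\innerp{B,U}^{2j}=\E\theta^{2j}\;\E\Big(\sum_i\innerp{B_i,U'}^2\Big)^j
\le\E\theta^{2j}\,\Big(\sum_i\big(\E\innerp{B_i,U'}^{2j}\big)^{1/j}\Big)^j .
\]
The induction hypothesis and $\sum_i\|B_i\|_F^2=\|B\|_F^2$ finish the proof.
\end{proof}

\begin{thm}\label{thm:tensor}
Every sub-Gaussian tensor $A$ satisfies $\E\|A\|_\op\le R$ and
\begin{equation}\label{eq:tensortail}
\prob{\|A\|_\op\le R+\sqrt{2\log(1/\delta)}}\ge1-\delta,\qquad\forall\delta\in(0,1).
\end{equation}
The tensor $RU$ belongs to $\mG_N$ and has norm $R$ almost surely, so $R$ cannot be lowered in either bound. Moreover, for $r>0$, the maximum of $\prob{\|A\|_\op\ge r}$ over all sub-Gaussian tensors is attained in $\mG_N$ and equals
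\begin{equation}\label{eq:exact}
p(r)=\min\Big\{1,\ \inf_{\lambda>0}\frac{e^{\lambda^2/2}-1}{\phi(r\lambda)-1}\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Take $U$ independent of $A$. The lower bound in \eqref{eq:sandwich} and the assumption \eqref{eq:tensor} give
\begin{equation}\label{eq:radial}
\E\phi(\lambda\|A\|_\op)\le\E_U\E_A\,e^{\lambda\innerp{A,U}}\le e^{\lambda^2/2},\qquad\forall\lambda\in\R .
\end{equation}
By Jensen's inequality, $\phi(\lambda\E\|A\|_\op)\le e^{\lambda^2/2}$, so $\E\|A\|_\op\le R$. This applies in particular to every member of $\mG_N$. The upper bound in \eqref{eq:sandwich} shows that $RU\in\mG_N$, and hence $M(\|\cdot\|_\op)=R$.

Next, put $\widetilde A=\|A\|_\op\, U$, which has the same norm as $A$. By \eqref{eq:sandwich} and \eqref{eq:radial}, for any $B$,
\[
\E e^{\innerp{B,\widetilde A}}\le\E\phi(\|B\|_F\|A\|_\op)\le e^{\|B\|_F^2/2}.
\]
Thus $\widetilde A\in\mG_N$. The operator norm is $1$-Lipschitz for $\|\cdot\|_F$, so Theorem \ref{thm:main} applied to $\widetilde A$ gives \eqref{eq:tensortail}.

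Finally, \eqref{eq:radial} and Markov's inequality for the nonnegative variable $\phi(\lambda\|A\|_\op)-1$ give $\prob{\|A\|_\op\ge r}\le p(r)$. Equality holds for $A=r\beta U$, where $\beta\sim\mathrm{Bernoulli}(p(r))$ is independent of $U$. This tensor belongs to $\mG_N$ because
\[
\E e^{\innerp{B,A}}\le1+p(r)\big(\phi(r\|B\|_F)-1\big)\le e^{\|B\|_F^2/2}.\qedhere
\]
\end{proof}

Formula \eqref{eq:exact} uses only rotational symmetry. It is sharper than \eqref{eq:tensortail}, though less explicit. For $d=1$, it shows that the spherical AMGF gives the best possible tail bound for the Euclidean norm. The gap between \eqref{eq:euclid} and \cite{hkz} noted in \cite{lpc} is therefore not caused by averaging over the sphere.

It remains to evaluate $R$. The answer involves the same products that arise in the moment bounds of \cite{dartois} for tensors with independent entries.

\begin{thm}\label{thm:R}
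Let $n=\max_ln_l$, and define
\[
\rho_j=\left(\prod_{i=0}^{j-1}\frac{(n_1+2i)\cdots(n_d+2i)}{(1+2i)^{d-1}}\right)^{1/j},\qquad\rho=\min_{j\ge1}\rho_j .
\]
Then $\rho\le R^2\le e^{1/n}\rho$.
\end{thm}

\begin{proof}
The first coordinate of $u_l$ has $2j$-th moment $\prod_{i<j}\frac{1+2i}{n_l+2i}$, and $(2j)!=2^jj!\prod_{i<j}(1+2i)$. Therefore
\begin{equation}\label{eq:series}
\phi(r\lambda)=1+\sum_{j\ge1}\frac{(\lambda^2/2)^j}{j!}\Big(\frac{r^2}{\rho_j}\Big)^j .
\end{equation}
Termwise comparison with $e^{\lambda^2/2}$ gives $R^2\ge\rho$.

For the other inequality, set $a_0=0$ and $a_i=i\log(R^2/\rho_i)$ for $i\ge1$. Fix $j\ge1$ and let $J\sim\mathrm{Poisson}(j)$. Taking $r=R$ and $\lambda^2=2j$ in \eqref{eq:series} gives $\E e^{a_J}\le1$, so $\E a_J\le0$. Assuming $n_1=n$, we have
\[
a_{i+1}-a_i=\log R^2-\log(n+2i)+\sum_{l=2}^d\log\frac{1+2i}{n_l+2i}.
\]
The last sum is nondecreasing in $i$, and $\log(n+2i)$ increases by at most $2/n$ at each step. Hence the sequence $a_i+i^2/n$ is convex. Jensen's inequality for its piecewise linear extension yields
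\[
a_j+\frac{j^2}n\le\E a_J+\frac{\E J^2}{n}\le\frac{j^2+j}{n}.
\]
Thus $a_j\le j/n$, that is, $R^2\le e^{1/n}\rho_j$.
\end{proof}

\begin{corollary}\label{cor:asymp}
Consider $m\times n$ matrices with $2\le m\le n$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $m/n\to\gamma\in(0,1]$, then
\[
\frac{R^2}{n}\to\frac{(1+t_\gamma)(\gamma+t_\gamma)}{t_\gamma}>(1+\sqrt\gamma)^2,
\]
where $t_\gamma$ is the positive root of $t=\log(1+t)+\gamma\log(1+t/\gamma)$. For $\gamma=1$ we get $t_1=2.5128\ldots$ and $R/\sqrt n\to2.2160\ldots$.
\item[(b)] If $m/n\to0$, then
\[
R=\sqrt n+\Big(\frac12+o(1)\Big)\sqrt{(m-1)\log(n/m)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:R}, $\log(R^2/n)=\min_j(S_j+T_j)+O(1/n)$, where
\[
S_j=\frac1j\sum_{i=0}^{j-1}\log\Big(1+\frac{2i}n\Big),\qquad
T_j=\frac1j\sum_{i=0}^{j-1}\log\Big(1+\frac{m-1}{1+2i}\Big).
\]
Both sequences are nonnegative, $S_j$ is increasing, and $T_j$ is decreasing.

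(a) Uniformly for $t=2j/n$ in compact subsets of $(0,\infty)$, comparison of sums with integrals gives
\[
S_j=\frac1t\int_0^t\log(1+s)\,ds+o(1),\qquad T_j=\frac1t\int_0^t\log\Big(1+\frac\gamma s\Big)ds+o(1).
\]
The first average diverges as $t\to\infty$ and the second as $t\to0$. By monotonicity, the minimizing $t$ stays in a compact set. Hence $\log(R^2/n)\to\min_{t>0}F(t)$, where $g(s)=\log\frac{(1+s)(\gamma+s)}s$ and
\[
F(t)=\frac1t\int_0^tg(s)\,ds=g(t)-1+\frac{\log(1+t)+\gamma\log(1+t/\gamma)}{t}.
\]
Since $F'=(g-F)/t$, the minimizer solves the stated equation, and $F=g$ there. The positive root is unique, because the right side of that equation is strictly concave and vanishes at $0$. Finally, $F(t_\gamma)>\min g=2\log(1+\sqrt\gamma)$.

(b) Put $j_0=\frac12\sqrt{n(m-1)\log(n/m)}$. Then $j_0/n\to0$, $j_0/m\to\infty$, and $\log(j_0/m)\sim\frac12\log(n/m)$. Let $j=xj_0$ with $x$ in a compact subset of $(0,\infty)$. Then $S_j\sim j/n$. In the sum $jT_j$, the terms with $i<m$ contribute $O(m)$, and each later term equals $\frac{m-1}{2i}+O(m^2/i^2)$. It follows that
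\[
jT_j=\frac{m-1}2\log\frac jm+O(m)\sim\frac{j_0^2}{n},
\qquad\text{so}\qquad
S_j+T_j=\Big(x+\frac1x+o(1)\Big)\frac{j_0}n
\]
uniformly in $x$. By monotonicity, indices outside $[j_0/3,3j_0]$ give at least $(3-o(1))j_0/n$. Thus $\log(R^2/n)\sim2j_0/n$, and $R-\sqrt n\sim j_0/\sqrt n$.
\end{proof}

For Gaussian matrices, \eqref{eq:tensortail} holds with $\sqrt m+\sqrt n$ in place of $R$ \cite{davidson}. Webb and Lynch-Davies \cite{webb} obtain the same center, by a computer-assisted proof, for tall matrices with independent isotropic rows of variance proxy one. Corollary \ref{cor:asymp} shows that sub-Gaussianity alone does not give this center. By part (b), it does not even give $\sqrt n+C\sqrt m$ for any constant $C$.

The leading term in \cite[Theorem 4]{lpc} is $\varepsilon^{-2}\sqrt{(m+n)\log\frac1{1-\varepsilon^2}}$, where $\varepsilon\in(0,1)$ is free. Its minimum, at $\varepsilon^2=t_1/(1+t_1)$, equals $2.216\ldots\sqrt{(m+n)/2}$. Part (a) thus shows that the leading constant of that theorem is optimal for square matrices. For $m=o(n)$, it gives about $1.567\sqrt n$, whereas $R\sim\sqrt n$.

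\section{Conclusion}

Any bound on the mean of a Lipschitz function that is valid for all sub-Gaussian vectors implies a tail bound with the Gaussian deviation term. The averaging measure that proves it is compound Poisson, with intensities given by the Lagrange multipliers of the bound on the mean. For the operator norm, the optimal center is attained by a uniformly oriented matrix or tensor of rank one.

There is no dimension-free analogue for the sub-exponential class, in which \eqref{eq:subG} is imposed only for $\|\lambda\|\le1$. The worst-case mean of $\|X\|$ in that class is still $\sqrt n$. But the class contains $X=\sqrt{W/2}\,G$, with $W$ an independent standard exponential variable, and for this vector $\prob{\|X\|\ge2\sqrt n}\to e^{-8}$.

\begin{thebibliography}{99}

\bibitem{borell} C.~Borell, ``The Brunn--Minkowski inequality in Gauss space,'' \emph{Invent. Math.}, vol.~30, 1975.

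\bibitem{cis} B.~S. Cirel'son, I.~A. Ibragimov, and V.~N. Sudakov, ``Norms of Gaussian sample functions,'' in \emph{Lecture Notes in Math.}, vol.~550. Springer, 1976.

\bibitem{talagrand87} M.~Talagrand, ``Regularity of Gaussian processes,'' \emph{Acta Math.}, vol.~159, 1987.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{vanhandel} R.~van Handel, ``On the subgaussian comparison theorem,'' arXiv:2512.18588.

\bibitem{jliu} J.~Liu, ``Simple and sharp generalization bounds via lifting,'' arXiv:2508.18682.

\bibitem{songtalagrand} A.~Song and M.~Talagrand, ``A very short proof of the subgaussian convex-order comparison theorem,'' arXiv:2610.07876.

\bibitem{davispower} D.~Davis and S.~Power, ``The sharp one-dimensional convex sub-Gaussian comparison constant,'' arXiv:2604.03170.

\bibitem{zhang} Y.~Zhang, ``Sharp one-dimensional sub-Gaussian comparison in convex order,'' arXiv:2604.26819.

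\bibitem{hkz} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol.~17, no.~52, 2012.

\bibitem{zhivotovskiy} N.~Zhivotovskiy, ``Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle,'' \emph{Electron. J. Probab.}, vol.~29, 2024.

\bibitem{lpc} Z.~Liu, S.~Power, and Y.~Chen, ``A new proof of sub-Gaussian norm concentration inequality,'' arXiv preprint, March 2025.

\bibitem{robbins} H.~Robbins, ``Statistical methods related to the law of the iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.

\bibitem{altschuler} J.~M. Altschuler and K.~Talwar, ``Concentration of the Langevin algorithm's stationary distribution,'' arXiv preprint, 2022.

\bibitem{catoni} O.~Catoni and I.~Giulini, ``Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression,'' arXiv preprint, 2017.

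\bibitem{kemperman} J.~H.~B. Kemperman, ``The general moment problem, a geometric approach,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.

\bibitem{lrr} M.~Larsson, A.~Ramdas, and J.~Ruf, ``Testing hypotheses generated by constraints,'' arXiv preprint, 2025.

\bibitem{maurey} B.~Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, vol.~1, 1991.

\bibitem{bobkovgotze} S.~G. Bobkov and F.~G\"otze, ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, vol.~163, 1999.

\bibitem{talagrand96} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, 1958.

\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inform. Theory}, vol.~32, 1986.

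\bibitem{dartois} S.~Dartois and B.~McKenna, ``A moment-based approach to the injective norm of random tensors,'' arXiv:2603.01342.

\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\bibitem{webb} M.~Webb and M.~Lynch-Davies, ``Sharp tail bounds for the extreme singular values of sub-Gaussian matrices,'' arXiv:2612.40048.

\end{thebibliography}

\end{document}
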